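# Consensus reaching in hybrid metric-topological swarms with generic speeds on a periodic square

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the hybrid metric-topological rule, each agent aligns with at most $k$ nearest neighbors within a radius $R$. Shang and Bouffanais analyzed this rule on a network redrawn at random, independently of the headings. Here we treat the coupled motion of positions and headings for $N\ge5$ agents on a periodic square of side $L$. The agents have generic constant speeds, which may be arbitrarily close to one another. In continuous time and without noise, the headings reach consensus from every initial state of heading spread less than $\pi$ if and only if $NR>L$. This threshold is the same for all $k\ge1$, and no connectivity or balance is assumed. With generic steering offsets as well, all initial headings in $[0,2\pi)$ are allowed, the threshold becomes $(N-1)R>L$, and convergence is exponential. For discrete-time linear averaging with positive self-weights, these conditions remain sufficient once $R$ is reduced by one step length. In that setting, generic speeds and small uniform noise lead almost surely to permanent order from any headings in $[0,2\pi)$.

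## 1 Introduction

Flocks, schools and robot swarms agree on a direction through local exchanges of information. Models of these exchanges select neighbors either by distance [1] or by rank [2]. Shang and Bouffanais [3] combined the two limitations: an agent uses at most $k$ nearest neighbors, and only those within a radius $R$. They concluded that consensus is decided by $R$, and that $k$ appears to affect only its speed.

Their theorem gives the lower bound $1-e^{-\pi R^2}$ for the probability of consensus at unit density. It concerns positions that are resampled independently at each time, and they point out that a more realistic model must let positions and velocities evolve together. This coupling is the main difficulty. The headings determine who meets whom, so agents that disagree might never meet. Interactions are also not reciprocal, so a tight group can ignore agents that are well within range.

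Classical consensus theorems [4–7] assume some connectivity along the trajectory. In the plane, this assumption has been removed for random initial states. For metric rules, the radius must exceed the connectivity threshold, of order $\sqrt{\log N}$ at unit density, and the results near that threshold require vanishing speeds [8,9]. For topological rules, there are results with $k$ proportional to $N$ [10], with $k$ of order $\log N$ at small speeds [11], and under conditions on the initial state [12].

In a periodic domain, agents that separate can meet again. Dietert and Shvydkoy [13] proved alignment for local Cucker–Smale interactions on the circle. On higher-dimensional tori, Shvydkoy [14] proved that at least one pair of agents aligns for almost every initial state, and that all agents do in a sticky-particle model. These interactions are symmetric. For noisy Vicsek-type models with a common speed, Chen [15] showed that arbitrarily small noise can destroy order infinitely often, while Su, Yu and Chen [16] report synchronization in mean.

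Here we determine exactly when the coupled hybrid model reaches consensus on a periodic square, after one change: the speeds of the agents are generic rather than identical. The differences may be as small as one likes. In continuous time, at unit density and for initial heading spread below $\pi$, the threshold is $R=N^{-1/2}$ for every $k$. Some such change is necessary for a result covering all initial positions, since the statement fails for $N\ge2k+2$ identical agents at every $R$.

The use of Kronecker's theorem follows [14], which also proposes counting resonance equations as a heuristic for the number of clusters. Perturbing the system to remove exceptional dynamics is an idea used by Chazelle [17]. A benefit of unequal speeds was observed numerically in [18]. Our proof combines a reduction of non-reciprocal dynamics to closed groups with a transcendence-degree argument, which shows that disagreeing groups cannot shield themselves from each other.

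## 2 Hybrid metric-topological interaction with generic speeds

Consider $N$ agents with positions $x_i\in\mathbb R^2/(L\mathbb Z)^2$ and mutual distances $d_{ij}$. As in [3], the headings $\theta_i$ are real numbers. Agent $i$ has velocity
$$u_i=v_i\,e(\theta_i+\beta_i),\qquad e(\theta)=(\cos\theta,\sin\theta).$$
The speed $v_i>0$ and the steering offset $\beta_i$ are constants.

Agent $j\ne i$ is *in range* of $i$ if $d_{ij}<R$. The neighbors of $i$ are the $k\ge1$ nearest agents in range, or all of them if there are fewer. Ties are broken arbitrarily, and $k_i$ denotes the number of neighbors. The dynamics is
$$\partial x_i=u_i,\qquad \partial\theta_i=\sum_j a_{ij}(\theta_j-\theta_i)+\xi_i,\qquad |\xi_i|\le\eta/2, \tag{1}$$
where $\xi_i$ is noise and $a_{ij}=0$ unless $j$ is a neighbor of $i$. We treat two settings together.

* *Continuous time.* Here $\partial=d/dt$, and $a_{ij}=1/k_i$ for neighbors, as in [3]. Since the rule is discontinuous, we allow $a(t)$ to be any convex combination of the matrices occurring arbitrarily close to $x(t)$. This includes all classical and Filippov solutions. Such solutions exist for all times, as limits of Euler polygons.
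* *Discrete time.* Here $\partial f(t)=f(t+1)-f(t)$, so $v_i$ is a step length. For neighbors, either $a_{ij}=1/(k_i+1)$ as in [4], or $a_{ij}=\gamma/k_i$ with $0<\gamma<1$. The latter is the scheme of [3] with time step $\gamma$. The value $\gamma=1$ used in their simulations is not covered.

Put $R_*=R$ in continuous time and $R_*=R-\max_i v_i$ in discrete time. The *spread* is $\operatorname{osc}\theta=\max_i\theta_i-\min_i\theta_i$. Without noise, $\max\theta_i$ does not increase and $\min\theta_i$ does not decrease. Hence *consensus*, the convergence of all headings to one value, is equivalent to $\operatorname{osc}\theta\to0$. With noise, the spread grows by at most $\eta$ per unit time.

A vector $w\in\mathbb R^2$ has *rational direction* if $m\cdot w=0$ for some $m\in\mathbb Z^2\setminus\{0\}$. The speeds are *generic* if the distinct values among the $v_i/L$ are algebraically independent over $\mathbb Q$. Almost every choice is generic. By the Lindemann–Weierstrass theorem, an explicit choice is $v_i=v_0\exp(\sigma\sqrt{q_i})$, with $q_i$ distinct primes, $v_0/L$ algebraic and $\sigma\ne0$ rational.

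**Theorem A.** *Let $\eta=0$ and $\beta_i=0$ for all $i$. Assume that the speeds are generic and take $p\ge5$ values, each shared by at most $(k+1)/2$ agents.*

*(i) If $pR_*>L$, the spread of every solution converges to an integer multiple of $\pi$. In particular, every solution with initial spread less than $\pi$ reaches consensus. Convergence to a consensus heading $\theta^*$ is exponential if $e(\theta^*)$ has irrational direction.*

*(ii) If $pR\le L$, some solution with initial spread less than $\pi$ does not reach consensus.*

For $N\ge5$ distinct generic speeds, the hypothesis holds for every $k\ge1$. The exact condition in continuous time is then $NR>L$.

The proof uses six lemmas. In all proofs we take $L$ as the unit of length. We call $w\in\mathbb R^2$ *resonant* if $m\cdot w\in\mathbb Z$ for some $m\in\mathbb Z^2\setminus\{0\}$. A field generated by vectors means the field generated by their coordinates.

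We first isolate the properties of the hybrid rule that survive passage to a limit. Fix $\kappa\in(0,1)$. Consider nonnegative matrices with zero diagonal and row sums at most $1$ in continuous time, or at most $1-\kappa$ in discrete time. Such a matrix is *admissible at $x$* if, for every set $S$ of agents and all $i\in S$, $j\notin S$:

* **(W1)** If $d_{ij}<R$ and fewer than $k$ agents $l\in S\setminus\{i\}$ satisfy $d_{il}\le d_{ij}$, then $\sum_{l\notin S}a_{il}\ge\kappa$.
* **(W2)** If $|S|\le k$, then $\sum_{l\notin S}a_{il}\ge\kappa\,a_{ji}$.

The matrices of the hybrid rule are admissible for small $\kappa$. Indeed, suppose that $j$ is in range of $i$ and all neighbors of $i$ lie in $S$. Then $j$ was passed over, so $S\setminus\{i\}$ contains $k$ agents no farther from $i$ than $j$. This is incompatible with the hypothesis of either property. The conclusions of (W1) and (W2) are linear inequalities, and the hypothesis of (W1) is open in $x$. The convex combinations allowed in continuous time are therefore admissible too.

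Write $\theta_i=\vartheta+Dz_i$, with constants $\vartheta$ and $D\ge0$. A *path* with parameters $(\vartheta,D)$ is a triple $(x,z,a)$, with $z(t)\in[0,1]^N$ and $a(t)$ admissible at $x(t)$, such that
$$\partial x_i=v_i\,e(\vartheta+Dz_i+\beta_i),\qquad \partial z_i=\sum_j a_{ij}(z_j-z_i). \tag{2}$$
In continuous time, $a$ is measurable and statements about it hold almost everywhere. Each noiseless solution of (1) gives a path. Paths with $D=0$ describe infinitesimal disagreements. For any path, put $\omega=\lim_{t\to\infty}\operatorname{osc}z(t)$.

Convergence of paths means locally uniform convergence of $(x,z)$ and weak-* convergence of $a$. A path defined for all positive and negative times is *recurrent* if it is the limit of its own time shifts along some sequence $t_n\to+\infty$.

**Lemma 1.** *(i) Consider solutions of (2) on $[0,n]$, with admissible matrices, $z(0)\in[0,1]^N$, and an additive error in the second equation that tends uniformly to zero. If their constants $v_i,\beta_i,\vartheta,D$ converge, then a subsequence converges to a path.*

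*(ii) For every path there is a recurrent path with the same parameters and $\operatorname{osc}z\equiv\omega$.*

**Proof.** On bounded time intervals, $x$ and $z$ are uniformly Lipschitz and $a$ is bounded. This gives a convergent subsequence. The integral form of (2) passes to the limit, and so do the row-sum bounds and (W2). If the hypothesis of (W1) holds for the limit on a compact time interval, it holds there for all large $n$. Thus (W1) passes to the limit as well. The maximum principle keeps the limit $z$ in $[0,1]^N$.

By the same argument, the two-sided paths with given parameters and $\operatorname{osc}z\equiv\omega$ form a compact metrizable space. It contains the limits of forward shifts of the given path, so it is nonempty. Birkhoff's recurrence theorem, applied to the unit time shift, gives (ii). ∎

On a recurrent path, a continuous function of $z(t)$ that converges as $t\to\infty$ is constant. Likewise, an entry $a_{ij}$ that eventually vanishes is identically zero.

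Fix a recurrent path. Call a set $S$ *closed* if $a_{ij}\equiv0$ for all $i\in S$, $j\notin S$. Intersections of closed sets are closed. Let $I$ be the union of the closed sets with at most $k$ members, and let $J$ be its complement.

**Lemma 2.** *(i) On a nonempty closed set $S$, the function $\max_S z$ is constant. The agents of $S$ whose $z_i$ equals it identically form a nonempty closed set, the top of $S$. The minimum likewise defines the bottom of $S$.*

*(ii) The set $J$ is closed. If $i\in I$, then $z_i$ is constant, and $d_{ij}\ge R$ at all times for each $j$ such that $j\in J$ or $z_j\not\equiv z_i$.*

**Proof.** (i) The function $\max_Sz$ is nonincreasing, so by recurrence it equals a constant $M$. For $i\in S$, the gap $g_i=M-z_i\ge0$ satisfies $\partial g_i=\sum_{j\in S}a_{ij}(g_j-g_i)$. Hence $\dot g_i\ge-g_i$ in continuous time, and $g_i(t+1)\ge\kappa g_i(t)$ in discrete time. A positive gap therefore stays positive.

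The nonempty set $\{i\in S:g_i(t)=0\}$ thus decreases to a fixed set $A$. For $i\in A$ and large $t$, we have $\sum_{j\in S}a_{ij}g_j=0$, so $a_{ij}=0$ for $j\notin A$. By recurrence, $A$ is closed and its gaps vanish identically.

(ii) Let $S$ be closed with $|S|\le k$. By (W2), its complement is closed. By (W1), its members stay at distance at least $R$ from all outsiders. In particular, $J$ is an intersection of closed sets.

For $i\in I$, let $S$ be the smallest closed set containing $i$, and let $A$ be its top. Then $S\subset I$ and $|A|\le|S|\le k$, so both $A$ and $S\setminus A$ are closed. Minimality forces $S=A$. Hence $z$ takes a single constant value on $S$, and each $j$ in the statement lies outside $S$. ∎

The next lemma shows that shielding forces algebraic relations among the velocities.

**Lemma 3.** *Let $A,B$ be disjoint closed sets whose members have constant velocities. Suppose that $i\in A$, $j\in B$, and that $w=u_j-u_i$ is not resonant. Then each of $A$ and $B$ contains at least $k+1$ agents $l$ with $u_l-u_i\in\mathbb Q(w)^2$.*

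**Proof.** Call such agents *tied*; $i$ and $j$ are tied. Let $\mathbb T^2=\mathbb R^2/\mathbb Z^2$, and consider $y(t)=(x_l(t)-x_i(t))_{l\in A\cup B}$ at integer times. Its orbit closure is $y(0)+G$, where $G$ is the closed subgroup generated by $(u_l-u_i)_l$.

Let $P_l:G\to\mathbb T^2$ be the coordinate projections. By Kronecker's theorem, $P_j$ is onto. Therefore
$$F=\{y\in y(0)+G:\ y_j=0\}$$
is a coset of $H=\ker P_j$.

Suppose that $P_l(H)$ has finite order $n$. Then $nP_l$ factors through $G/H\cong\mathbb T^2$, so $nP_l=MP_j$ for an integer matrix $M$. Thus $n(u_l-u_i)-Mw\in\mathbb Z^2$, and $l$ is tied.

For an untied $l$, the set $\{y\in F:y_l=0\}$ is consequently empty or a coset of a closed subgroup of infinite index in $H$. It has Haar measure zero. Some $y\in F$ therefore has $y_l\neq0$ for every untied $l$.

Approximating this point gives a time at which $d_{ij}<R$ and $d_{ij}<\min(d_{il},d_{jl})$ for all untied $l\in A\cup B$. In continuous time, these inequalities persist on an interval. Since $A$ is closed, (W1) shows that at least $k$ agents of $A\setminus\{i\}$ are within distance $d_{ij}$ of $i$. They must be tied. The same argument applies to $B$ and $j$. ∎

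Two agents *avoid* each other if their velocities are constant and their distance is always at least $R$.

**Lemma 4.** *Let $R_*>0$. If $i$ and $j$ avoid each other, then $u_j-u_i$ has rational direction. If $q\ge4$ agents with algebraically independent speeds avoid one another, then their velocities are collinear points of $\mathbb R^2$, and $qR_*\le1$.*

**Proof.** In discrete time, interpolate the motion linearly. Since $|u_j-u_i|\le2\max_lv_l$, the distance stays at least $R_*$ at all real times. A line of irrational direction is dense in the torus, which proves the first claim.

The $q$ velocities are distinct. Suppose that $u_1,u_2,u_3$ are not collinear, and take a fourth velocity $u_4$. Write $u_2-u_1=\mu n$ with $\mu\in\mathbb R$ and $n\in\mathbb Z^2$, and put $w_l=(u_l-u_1)/\mu$. Then $w_1,w_2\in\mathbb Q^2$. The point $w_3$ is the intersection of two distinct lines of rational direction through $w_1$ and $w_2$, so $w_3\in\mathbb Q^2$.

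The point $w_4$ lies off the line through some side of this triangle. The same argument with the ends of that side gives $w_4\in\mathbb Q^2$. Four independent speeds are then algebraic over $\mathbb Q(u_1,\mu)$, which has transcendence degree at most three. This contradiction proves collinearity.

Let $m$ be a primitive integer vector orthogonal to the common line. For each pair, $c_{ij}=m\cdot(x_j-x_i)$ is constant modulo $1$. The relative position sweeps out the closed line $\{y:m\cdot y=c_{ij}\bmod 1\}$, whose distance from the origin is $\operatorname{dist}(c_{ij},\mathbb Z)/|m|$. The $q$ points $m\cdot x_i$ of $\mathbb R/\mathbb Z$ are thus at least $R_*$ apart, and $qR_*\le1$. ∎

**Lemma 5.** *Let the speeds be generic. Let $A,B$ be disjoint nonempty sets that together carry at least four different speeds. Suppose that $u_i=\pm v_ie_A$ on $A$ and $u_j=\pm v_je_B$ on $B$, where no nonzero integer vector is orthogonal to both unit vectors $e_A,e_B$.*

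*(i) Some $u_j-u_i$, with $i\in A$ and $j\in B$, has irrational direction.*

*(ii) If each set carries at least two speeds, some such difference is not resonant.*

**Proof.** Otherwise every pair $(i,j)\in A\times B$ satisfies a relation
$$\pm(m\cdot e_B)\,v_j\pm(m\cdot e_A)\,v_i=n, \tag{3}$$
with $m\in\mathbb Z^2\setminus\{0\}$ and $n\in\mathbb Z$ depending on the pair. In case (i), all $n$ are zero.

The field $K=\mathbb Q(e_A,e_B)$ has transcendence degree at most two. Suppose that no coefficient on the left of (3) ever vanishes. Since the complete bipartite graph on $A,B$ is connected, all their speeds then lie in $K(v_i)$ for a single $i$. This is impossible for four independent speeds.

So assume, by symmetry, that $m\cdot e_A=0$ for one pair $(i,j)$. Then $m\cdot e_B\ne0$ and $n\ne0$, which proves (i). Moreover, $e_A$ is algebraic, $K$ has transcendence degree at most one, and $v_j\in K$.

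In case (ii), there is another pair in $A\times B$ whose speeds differ from each other and from $v_j$. Its relation (3) is nontrivial over $K$. These three speeds therefore have transcendence degree at most two, a contradiction. ∎

The last lemma makes contraction uniform and stable under perturbation.

**Lemma 6.** *Fix the speeds and offsets, a number $\rho\in(0,1)$, and a compact set $\mathcal P\subset(\mathbb R/2\pi\mathbb Z)\times[0,\infty)$. Assume that all paths with parameters in $\mathcal P$ have $\omega<\rho$. Then there are an integer $T\ge1$ and $\delta>0$ with the following property.*

*Let $(\vartheta,D)$ be within $\delta$ of $\mathcal P$, with $D>0$. Consider a solution of (1) with $\eta\le\delta D$, and with speeds and offsets within $\delta$ of the given ones. If its headings lie in $[\vartheta,\vartheta+D]$ at time $t$, then $\operatorname{osc}\theta(t+T)\le\rho D$.*

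**Proof.** Otherwise there is a counterexample with $T=n$ and $\delta=n^{-2}$ for each $n$. Shift time so that $t=0$, and put $z=(\theta-\vartheta)/D$. Since $\operatorname{osc}z$ grows by at most $n^{-2}$ per unit time, it exceeds $\rho-1/n$ throughout $[0,n]$. Lemma 1(i) gives a path with parameters in $\mathcal P$ and $\omega\ge\rho$, a contradiction. ∎

**Proof of Theorem A.** Assume $pR_*>1$. We show that no path satisfies either of the following conditions:

* (a) $D\omega\notin\pi\mathbb Z$.
* (b) $D=0$, $e(\vartheta)$ has irrational direction, and $\omega>0$.

Suppose that one does. By Lemma 1, we may take it to be recurrent.

*Step 1: $z$ takes a single constant value on $J$, if $J\neq\emptyset$.* Otherwise the top $A$ and the bottom $B$ of $J$ are disjoint. Each has more than $k$ members, by the definition of $J$. By the bound on shared speeds, each carries at least two speeds, and together they carry at least four.

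Suppose that some $w=u_j-u_i$, with $i\in A$ and $j\in B$, is not resonant. Lemma 3 gives $k+1$ tied agents in each set. Some tied $l\in A$ has $v_l\ne v_i$. Since
$$u_l-u_i=(v_l-v_i)\,e(\theta_i),$$
the unit vector $e(\theta_i)$ is algebraic over $\mathbb Q(w)$. The velocities and speeds of all tied agents are therefore algebraic over $\mathbb Q(w,v_i)$, which has transcendence degree at most three. But $2k+2$ agents carry at least four speeds. Hence every such $w$ is resonant.

By Lemma 5(ii), the velocities of $A\cup B$ lie on one line through the origin, of rational direction. This is impossible in case (b).

In case (a), the top and the bottom of the whole swarm have non-parallel velocities. One of them contains an agent $l$ whose velocity is off that line. If $l$ were in $J$, it would belong to $A\cup B$. So $l\in I$, and it avoids all of $A\cup B$ by Lemma 2. Lemma 4 now contradicts Lemma 5(i), applied to $A\cup B$ and $\{l\}$.

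*Step 2: counting lanes.* By Step 1 and Lemma 2, all $z_i$ are constant, and agents with different values of $z$ avoid each other.

In case (b), neither $z_i$ nor $v_i$ is the same for all agents, so some pair differs in both. Its relative velocity $(v_j-v_i)e(\vartheta)$ has irrational direction, contradicting Lemma 4.

In case (a), group the agents into classes according to the line through the origin that contains their velocity. There are at least two classes, and members of different classes avoid each other. By Lemmas 4 and 5(i), any two classes together carry at most three speeds.

Choose one representative agent for each of the $p\ge5$ speeds. No class contains three representatives, and at most one class contains two.

Suppose that two representatives share a class. Omitting either one leaves at least four that avoid one another, and their velocities are collinear by Lemma 4. The two resulting lines have at least three points in common, so they coincide. This line contains two distinct velocities of one class, so it is the line defining that class. All representatives then belong to that class, a contradiction.

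Thus the $p$ representatives avoid one another. Lemma 4 gives $pR_*\le1$, contrary to assumption.

*Step 3: proof of (i).* For a solution with positive initial spread, take $\vartheta=\min\theta_i(0)$ and $D=\operatorname{osc}\theta(0)$. Its spread converges to $D\omega$, which lies in $\pi\mathbb Z$ since (a) is impossible.

Suppose that the headings converge to $\theta^*$ and that $e(\theta^*)$ has irrational direction. Since (b) is impossible, Lemma 6 applies with $\mathcal P=\{(\theta^*,0)\}$ and $\rho=1/2$. From some time on, the spread at least halves every $T$ time units.

*Step 4: proof of (ii).* Choose $0<h<\min_iv_i$ and set $\theta_i=\arcsin(h/v_i)$. Place the agents of each speed on their own horizontal line, the lines being $1/p\ge R$ apart. All agents have vertical velocity $h$, so agents on different lines never come into range. The headings stay constant and unequal, and they lie in $(0,\pi/2)$. ∎

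The bound $\pi$ on the initial spread is sharp when $R\le L/2$. Agents on two horizontal lines $L/2$ apart can keep the headings $0$ and $\pi$ forever.

For initial spread $0<D<\pi$, Theorem A also holds for Vicsek's original nonlinear update [1]. There the new heading $\psi$ of agent $i$ is the direction of $\sum_je(\theta_j)$, summed over $i$ and its neighbors, and we take it in the interval spanned by the current headings. The identity $\sum_j\sin(\theta_j-\psi)=0$ expresses $\psi$ as an average of the $\theta_j$, with weights proportional to
$$\frac{\sin(\theta_j-\psi)}{\theta_j-\psi}\in\Big[\frac{\sin D}{D},\,1\Big].$$
The resulting matrices are admissible with $\kappa=\sin D/(D(k+1))$, and the proof applies unchanged.

Although $k$ does not enter the threshold, it determines how many different speeds are needed. That number has order $\max\{L/R,\,N/k\}$.

**Corollary.** *Consider continuous time, without noise or offsets, with $N\ge5$ and $L/N<R\le L/2$. Let $p^*$ be the least number of distinct values in a speed vector for which all solutions with initial spread less than $\pi$ reach consensus. Then*
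$$\max\Big\{\frac LR,\ \frac{N-1}{k}-1\Big\}\le p^*\le\max\Big\{5,\ \frac LR+1,\ \frac{2N}{k}+1\Big\}.$$

**Proof.** For the upper bound, take
$$p=\max\big\{5,\ \lfloor 1/R\rfloor+1,\ \big\lceil N/\lceil k/2\rceil\big\rceil\big\}\le N$$
generic values. Distribute them as evenly as possible and apply Theorem A.

The construction in Step 4 works for any $p\ge2$ speeds with $pR\le1$. For $p=1$, use two horizontal lines $1/2$ apart, with headings $\pi/4$ and $3\pi/4$. Hence $p^*>1/R$.

Finally, suppose that there are two disjoint groups of $k+1$ agents, each group having a common speed. Start each group at a single point, and give the groups slightly different headings. Each member can select its $k$ companions forever, whatever $R$ is and whatever the other agents do. Consensus then fails. If no two such groups exist, then $N\le pk+k+1$, which gives the other lower bound. ∎

We now remove the restriction to spread below $\pi$. Call the *calibration* $(v_i,\beta_i)_{i\le N}$ *generic* if the $2N$ numbers $v_i/L$ and $\cos\beta_i$ are algebraically independent. This holds for almost every calibration. Consensus still refers to the communicated headings $\theta_i$, so the directions of motion then agree up to the offsets.

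**Theorem B.** *Let $N\ge5$ and $k\ge1$, and fix a generic calibration.*

*(i) If $(N-1)R_*>L$, there are $C,\lambda,\eta_0>0$ such that every solution with $\operatorname{osc}\theta(0)\le2\pi$ and $\eta\le\eta_0$ satisfies*
$$\operatorname{osc}\theta(t)\le Ce^{-\lambda t}\operatorname{osc}\theta(0)+C\eta\qquad(t\ge0). \tag{4}$$
*The same constants work for all calibrations in a neighborhood of the given one.*

*(ii) If $(N-1)R\le L$, some noiseless solution with headings in $[0,2\pi)$ does not reach consensus.*

Above the threshold, an estimate of the form (4) therefore holds on an open set of calibrations of full measure.

**Proof.** Put $c_i=v_ie(\beta_i)$, so that $u_i$ is $c_i$ rotated through $\theta_i$. The $2N$ coordinates of the $c_i$ are algebraically independent. The following statement replaces Lemma 5.

(∗) Let $A,B$ be disjoint nonempty sets, each with a common constant heading, and let $|A\cup B|\ge4$. Then some $u_j-u_i$, with $i\in A$ and $j\in B$, is not resonant.

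To prove it, let $\theta_A,\theta_B$ be the two headings and put $K=\mathbb Q(e(\theta_A),e(\theta_B))$. A resonance is an affine relation over $K$ that involves both $c_i$ and $c_j$ nontrivially. Suppose that all pairs are resonant. Choose four agents, at least one from each set, and join them by a tree of such pairs. The field $K$ contributes at most two to the transcendence degree, the first $c_i$ at most two, and each further one at most one. The total is at most seven, whereas there are eight independent coordinates. This proves (∗).

We claim that every path has $\omega=0$. Otherwise take a recurrent path with $\omega>0$.

Suppose that the top $A$ and the bottom $B$ of $J$ differ. Each has at least two members, so (∗) gives a nonresonant $w=u_j-u_i$. Lemma 3 gives tied agents $l\in A\setminus\{i\}$ and $l'\in B\setminus\{j\}$. The five numbers
$$v_i,\quad v_j,\quad v_l,\quad v_{l'},\quad \cos(\beta_l-\beta_i)=\frac{u_l\cdot u_i}{v_lv_i}$$
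are then algebraic over $\mathbb Q(u_i,w)$, which has transcendence degree at most four. But they are independent, because $\cos\beta_l$ is algebraic over $\mathbb Q(\cos\beta_i,\cos(\beta_l-\beta_i))$. This is a contradiction.

By Lemma 2, all $z_i$ are therefore constant, and members of different level sets of $z$ avoid each other. There are at least two level sets. By Lemma 4 and (∗), any two of them have at most three members in total. So all are singletons, except possibly one pair. At least $N-1\ge4$ agents thus avoid one another, and Lemma 4 gives $(N-1)R_*\le1$. This contradiction proves the claim.

Apply Lemma 6 with $\mathcal P=(\mathbb R/2\pi\mathbb Z)\times[0,2\pi]$ and $\rho=1/2$, and put $\eta_0=2\pi\delta$. Let $s_n=\operatorname{osc}\theta(nT)$. Taking $D=\max(s_n,\eta/\delta)$ gives, inductively,
$$s_{n+1}\le\tfrac12\max(s_n,\eta/\delta).$$
Hence $\operatorname{osc}\theta(t)\le2^{-\lfloor t/T\rfloor}s_0+(\delta^{-1}+T)\eta$, which proves (i).

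For (ii), let agent 1 be the slowest. Give agents 1 and 2 a common heading for which $u_1-u_2$ is horizontal. Their common vertical velocity $h$ satisfies $|h|\le v_1$. Every other agent has two headings in $[0,2\pi)$ with vertical velocity $h$; choose one different from $\theta_1$. Put agents 1 and 2 on one horizontal line and each other agent on its own, with spacing $1/(N-1)\ge R$. No heading ever changes. ∎

The quantity $1-e^{-\pi R^2}$ of [3] does appear in the coupled model, as the rate of consensus in the limit of fast motion.

**Proposition.** *Consider continuous time without noise, with $R\le L/2$. Fix a calibration and a heading $\theta^*$ such that the $2N$ coordinates of the vectors $u_i^*=v_ie(\theta^*+\beta_i)$ are linearly independent over $\mathbb Q$. Multiply all speeds by $s$. For every $\varepsilon>0$ and all sufficiently large $s$, each solution with positive initial spread that converges to $\theta^*$ satisfies*
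$$\limsup_{t\to\infty}\Big|\frac{\log\operatorname{osc}\theta(t)}{t}+\lambda_N\Big|\le\varepsilon,\qquad \lambda_N=\frac N{N-1}\Big[1-\Big(1-\frac{\pi R^2}{L^2}\Big)^{N-1}\Big].$$

**Proof.** Row $i$ of $a$ sums to one if some agent is in range of $i$, and to zero otherwise. By exchangeability, each off-diagonal entry has mean $\lambda_N/N$ under independent uniform positions.

The discontinuities of these entries form a closed null set. Their convexified values can therefore be bounded above and below by continuous functions with nearly this mean. Fix $\varepsilon'>0$. By Weyl's uniform equidistribution theorem, there is $\tau$ such that each entry averages to within $\varepsilon'$ of $\lambda_N/N$ along every curve sufficiently close to a segment $x+\sigma u^*$, $0\le\sigma\le\tau$.

At late times, the motion over a window of length $\tau/s$ is such a curve. On $\mathbb R^N/\mathbb R\mathbf 1$, with norm $\operatorname{osc}$, the transition matrix over the window is therefore
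$$(1-\lambda_N\tau/s)\,\mathrm{Id}+O_N(\varepsilon'\tau/s+\tau^2/s^2).$$
The linear flow is invertible, so the spread does not vanish in finite time. Multiplying these matrices proves the claim, with $\varepsilon'$ small and then $s$ large. ∎

For a generic calibration, the hypothesis excludes only countably many $\theta^*$. The rate $\lambda_N$ does not depend on $k$. At unit density it tends to $1-e^{-\pi R^2}$ as $N\to\infty$.

## 3 Self-propelled particles with generic speeds subjected to noise

We return to agents without offsets and consider the order parameter
$$\varphi=\Big|\frac1N\sum_i e(\theta_i)\Big|.$$
Without noise, Theorem A leaves room for limiting spreads $\pi,2\pi,\dots$. Small random noise removes these states and cannot destroy the ordered state. This contrasts with the recurrent loss of order found for a common speed in [15].

**Theorem C.** *Consider (1) in discrete time, without offsets and with a fixed tie-breaking rule. Let the speeds be as in Theorem A, with $pR_*>L$. Let the $\xi_i(t)$ be independent and uniform on $[-\eta/2,\eta/2]$. For every $\varepsilon\in(0,1]$ there is $\eta_0>0$ such that, for $0<\eta\le\eta_0$ and every initial state of spread at most $2\pi$, almost surely*
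$$\operatorname{osc}\theta(t)\le\varepsilon\quad\text{and}\quad\varphi(t)\ge\cos(\varepsilon/2)\qquad\text{for all sufficiently large }t.$$
*The same holds for all speed vectors in a neighborhood of the given one, depending on $\varepsilon$.*

**Proof.** In the proof of Theorem A we showed that $D\omega\in\pi\mathbb Z$ for every path. Thus $\omega=0$ when $D=\varepsilon/2$, and $\omega\le4/5$ when $D=5\pi/2$. Apply Lemma 6 with
$$\mathcal P=(\mathbb R/2\pi\mathbb Z)\times\{\varepsilon/2,\ 5\pi/2\},\qquad\rho=9/10,$$
and put $\eta_0=\min\{\delta\varepsilon/2,\ \varepsilon/(4T)\}$.

If either bound $\operatorname{osc}\theta\le\varepsilon/2$ or $\operatorname{osc}\theta\le5\pi/2$ holds at some time, it holds again $T$ steps later. In between, the spread grows by at most $\varepsilon/4$. The spread therefore never exceeds $3\pi$. Once it is at most $\varepsilon/2$, it stays at most $\varepsilon$ forever.

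Suppose that the current spread is $s>\varepsilon/2$, so that $s>2\eta$. After averaging, and before noise is added, the headings lie in an interval of length $s$. With conditional probability $4^{-N}$, all agents in its upper half receive noise in $[-\eta/2,-\eta/4]$ and all others receive noise in $[\eta/4,\eta/2]$. The new spread is then at most $s-\eta/2$.

Let $n=\lceil6\pi/\eta\rceil$. Whatever the past, the spread reaches $[0,\varepsilon/2]$ within $n$ steps with probability at least $4^{-Nn}$. It therefore does so almost surely.

Finally, projecting the vectors $e(\theta_i)$ onto the middle direction of an interval of length $\varepsilon$ gives $\varphi\ge\cos(\varepsilon/2)$. ∎

## 4 Conclusions

We have studied the hybrid metric-topological rule on a periodic square, with the network generated by the motion of the agents themselves. For $N\ge5$, the conclusions are as follows.

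(i) In continuous time, with distinct generic speeds and no noise, consensus follows from every state of spread below $\pi$ exactly when $NR>L$. One neighbor per agent suffices. At unit density, any fixed $R>0$ works as soon as $N>R^{-2}$.

(ii) In that setting, for $L/N<R\le L/2$, the number of different speeds needed has order $\max\{L/R,N/k\}$. The first term comes from the sensing range and the second from the limit on the number of neighbors.

(iii) With generic offsets as well, and $(N-1)R_*>L$, consensus is exponential from all headings in $[0,2\pi)$. Without offsets, in discrete time and under the conditions of Theorem C, small uniform noise produces permanent order from all such headings.

The constants in Theorems B and C come from compactness. They are not explicit, and they depend on $N$ and on the speeds, so they give no order at fixed noise as $N\to\infty$. Our results also do not decide whether exactly identical agents reach consensus from almost every initial state.
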